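# The Step-Size Limit of Unbiased Device Scheduling for Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over wireless links can favor devices with good channels and stay unbiased by dividing each update by its participation probability. Perazzone, Wang, Ji, and Chan analyze this method for $L$-smooth non-convex losses with $K$ local steps and step size at most $q_{\min}/(8LK)$, where $q_{\min}$ is the smallest participation probability. We determine how far this restriction can be relaxed. Up to absolute constants, the limit is $\min\{1/L,\,1/(LK\kappa)\}$, where $\kappa$ is the mean squared distance of a round's total aggregation weight from $\{0,1\}$. Below the limit, we prove a convergence bound. Above it, we construct a loss that grows linearly with the number of rounds while no global or local iterate comes near stationarity. This happens with probability $0.99$, with identical data and exact gradients, and even for schedulers that converge on every convex quadratic. For identical data and exact gradients, the optimally tuned method therefore needs $\Theta\big((1/K+\kappa)L\Delta/\delta^2\big)$ rounds to reach a small gradient norm $\delta$ from an initial gap $\Delta$. Only about $1/\kappa$ local steps per round are useful. Finally, we compute the smallest $\kappa$ attainable under given participation budgets. It is zero exactly when each of the $N$ devices may participate with probability at least $1/N$.

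## I. Introduction

In federated learning (FL), devices improve a shared model on their own data and a server combines the results [2]. Two measures keep the communication affordable. Each device takes many gradient steps between uploads, and only a few devices upload in a round. On a wireless uplink, it is also natural to choose the devices whose channels are currently good.

Perazzone, Wang, Ji, and Chan [1] develop such a scheduler. Device $n$ participates in round $t$ with an arbitrary probability $q_n^t$, and its update receives weight $1/(Nq_n^t)$. There is no separate server learning rate. Their analysis requires a step size $\gamma\le q_{\min}/(8LK)$, which leaves a term of order $L\Delta/(q_{\min}T)$ after $T$ rounds. This term does not improve with $K$, and it deteriorates when even one device is rarely selected.

Some of this is an artifact of the analysis. If all devices hold the same loss and the weights sum to one, then $T$ rounds are just $KT$ steps of gradient descent, and $\gamma=1/L$ is safe. Inverse-probability weights, however, sum to one only on average. The server then stops short of the point that the devices reached, or passes it. On convex quadratics, a small zero-mean error of this kind is harmless for every $K$.

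We show that it is not harmless on non-convex losses. A long local run can follow a bent path, while the server moves along the chord of that path. A small error along the chord can land the model on a high, flat part of the loss. The height gained is quadratic in the error, so undershoots and overshoots do not cancel. Our contributions are the following.

1. We define the *imbalance* $\kappa$ of a scheduler and prove a convergence bound whenever $\gamma L$ and $\gamma KL\kappa$ are below absolute constants. The bound allows gradient noise and heterogeneous data, and it covers the whole step-size range of [1].
2. Our main result is the converse. For every scheduler with bounded weights, convergence fails with high probability once $\gamma KL\kappa$ exceeds an absolute constant.
3. We deduce the optimal round complexity for identical data and exact gradients. We also show that a server learning rate $\eta\ne1$ near one limits $\gamma KL$ to $\Theta((\eta-1)^{-2})$.
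4. We evaluate $\kappa$ for the sampler of [1] and minimize it exactly over all unbiased rules with given participation budgets.

Section II reviews earlier work, and Section III defines the model. Section IV states the bounds, and Section V applies them to scheduling. The longer proofs are in the Appendix.

## II. Related Works

FedAvg with partial participation has been analyzed for non-convex losses under uniform sampling [3], [4] and under general participation [1], [5]. The closest upper bound in spirit is that of Fraboni et al. [6], who identify the variance of the sum of the aggregation weights as a factor in convergence. All of these analyses take $\gamma KL=O(1)$. They do not determine whether longer local runs are possible, which is the main question when the weights nearly sum to one.

The lower bounds for local and sequential SGD in [7]–[10] use convex losses, and the stationary bias of FedAvg is expanded in [11]. The error floors studied there come from noise and heterogeneity. Our instance has neither. Server learning rates are studied in [12], [13], and the single-device version is the Lookahead optimizer [14]. We know of no earlier result that locates the non-convex step-size limit as the server's total weight approaches one.

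For $K=1$, a random total weight is multiplicative gradient noise, and our sufficient condition reduces to the known one under strong growth [15]. Ziyin et al. [16] show that multiplicative noise can attract SGD to local maxima. The $\Omega(L\Delta/\delta^2)$ bound on gradient evaluations in [17] accounts for the $1/K$ part of our round complexity, but not for the $\kappa$ part.

Our construction borrows several ideas. Building a trajectory first and making the loss bounded below afterwards follows Drori and Shamir [18]. We carry out that step with the regularization of Lasry and Lions [19]. Delaying gradient descent near a succession of saddle points appears in [20]. Turning zero-mean perturbations into uphill motion is the principle of a Brownian ratchet [21].

## III. Problem Formulation

As in [1], $N$ devices seek a stationary point of
$$f(x)=\frac1N\sum_{n=1}^N f_n(x),\qquad x\in\mathbb R^d,$$
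starting from a point with $f(x_0)-\inf f\le\Delta$. Device $n$ has a stochastic gradient $g_n$.

> **Algorithm 1: FedAvg with unbiased weights**
>
> For $t=0,1,\dots$:
> 1. The scheduler draws weights $w_1^t,\dots,w_N^t\ge0$.
> 2. Each device sets $y^n_{t,0}=x_t$ and computes $y^n_{t,i+1}=y^n_{t,i}-\gamma g_n(y^n_{t,i})$ for $0\le i<K$.
> 3. The server sets $x_{t+1}=x_t+\sum_n w_n^t\,(y^n_{t,K}-x_t)$.

Only devices with positive weight need to compute and upload. Let $\mathbb E_t$ denote expectation given the history before round $t$. We require $\mathbb E_t w_n^t=1/N$. Given the history, the weights are independent of the round's gradient noise, and different devices have independent noise. The scheduler may otherwise depend on channels, virtual queues, and past models.

The algorithm of [1] is the case $w_n^t=\mathbf 1_n^t/(Nq_n^t)$, where $\mathbf 1_n^t$ indicates participation. The *total weight* $W_t=\sum_n w_n^t$ has conditional mean one, and in [1] it is at most $1/q_{\min}$. Define
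$$\rho(W)=\min\{W,\,|W-1|\},\qquad \kappa_t=\mathbb E_t\,\rho(W_t)^2,\qquad v_t=\mathbb E_t(W_t-1)^2 .$$
We call $\kappa_t$ the *imbalance*. Unlike the variance $v_t$, it does not charge for an empty round, in which the model stays where it is.

Let $J_t=\mathbf 1\{W_t\ge1/2\}$, so that $\rho(W_t)=|W_t-J_t|$. Then
$$\Pr\nolimits_t(J_t=0)=\mathbb E_t(W_t-J_t)\le\sqrt{\kappa_t},\qquad \kappa_t\le v_t\le\kappa_t+\Pr\nolimits_t(J_t=0).\tag{1}$$

## IV. Convergence Analysis

We use the four assumptions of [1]. Each holds for all $n$ and at all points.

**Assumption 1 (Smoothness).** $\nabla f_n$ is $L$-Lipschitz.

**Assumption 2 (Unbiased gradients).** Given the past, $g_n(y)$ has mean $\nabla f_n(y)$.

**Assumption 3 (Bounded noise).** Given the past, $\mathbb E\|g_n(y)-\nabla f_n(y)\|^2\le\nu^2$.

**Assumption 4 (Bounded divergence).** $\|\nabla f_n(y)-\nabla f(y)\|\le\epsilon$.

Write $\tau=\gamma KL$ for the normalized length of a local run. Let $U$ and $V$ be the averages over $t<T$ of the expectations of
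$$U_t=\sum_n\mathbb E_t(w_n^t)^2,\qquad V_t=\max\Big\{\mathbb E_t\Big\|\sum_n w_n^tu_n\Big\|^2:\ \|u_n\|\le1,\ \sum_n u_n=0\Big\}.$$
For the weights of [1], $U=Q/N$, where $Q$ is the average of $1/q_n^t$ over devices and rounds.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\gamma\le1/(2L)$. Suppose that in every round $\tau\kappa_t\le10^{-3}$ or $\tau v_t\le1/2$. Then, for every device $n$ and an absolute constant $C$,*
$$\frac1{TK}\sum_{t<T}\sum_{i<K}\mathbb E\|\nabla f(y^n_{t,i})\|^2\le\frac{C\Delta}{\gamma KT}+Ce^{4\tau}\Big[\tau^2\Big(\epsilon^2+\frac{\nu^2}K\Big)+\gamma L\nu^2U+\tau\epsilon^2V\Big].\tag{2}$$
*The average $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2$ is at most $1+\tau$ times the right side.*

*Proof.* See Appendix A. We compare each round with $K$ exact gradient steps on $f$, and expand the loss around the nearer endpoint of that run. ∎

Since $v_t\le1/q_{\min}$, every step size allowed in [1] is allowed here. In that range, the first two bracketed terms match the two non-vanishing terms of [1, Theorem 1] up to constants.

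The third bracketed term is absent from [1], although it has counterparts in [3], [4]. It cannot be dropped. Take $K=1$, exact gradients, and $f_{1,2}(x)=Lx^2/2\pm\epsilon x$, with one of the two devices chosen uniformly. Then $x_{t+1}=(1-\gamma L)x_t\mp\gamma\epsilon$, so
$$\mathbb E f'(x_t)^2\to\frac{\gamma L\epsilon^2}{2-\gamma L}.$$
For small $\gamma$, this exceeds the $O(\gamma^2L^2\epsilon^2)$ floor stated in [1]. The proof there enlarges the coefficients of inner products that can be negative. Our comparisons with [1] concern its step-size condition and its vanishing term.

Quadratics suggest that the condition on $\tau\kappa_t$ should be unnecessary. Suppose all devices share a convex quadratic, gradients are exact, and $\gamma\le1/L$. Along an eigenvector with eigenvalue $\mu>0$, one round multiplies the mean squared error by
$$(1-a)^2+a^2v_t,\qquad a=1-(1-\gamma\mu)^K.$$
If $v_t<1$, this is less than one for every $K$. Our main theorem shows that the condition is nevertheless necessary.

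**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For all $\kappa>0$ and $\bar W\ge1$, there is $B=B(\kappa,\bar W)\ge1$ such that, if*
$$\gamma\le2/L\qquad\text{and}\qquad\gamma KL\kappa\ge C_0,$$
*then for every $T$ and $\Delta$ there are an $L$-smooth $f$ and a point $x_0$, with $f(x_0)-\inf f\le\Delta$, for which the following holds. Give every device the loss $f$ and exact gradients, and use any scheduler with $\kappa_t\ge\kappa$ and $W_t\le\bar W$. With probability at least $0.99$, simultaneously for all $t\le T$, $0\le i\le K$, and $n$,*
$$\|\nabla f(y^n_{t,i})\|^2\ge\frac{\Delta}{B\gamma K},\qquad f(x_t)\ge f(x_0)+\Big(\frac tB-1\Big)\Delta.\tag{3}$$

*Proof.* The full proof is in Appendix B. The main part of the loss is a sum of two-dimensional blocks. Each block starts exponentially close to a hilltop, so the blocks wake up a few at a time. A waking block descends along an L-shaped path from $(0,0)$ to $(1,1)$ and loses height $O(1/\tau)$. The server moves it to approximately $(W_t,W_t)$, where we place a flat terrace of height about $\rho(W_t)^2$. The block stays there forever. When $\tau\kappa$ is large, these gains outweigh all losses, including those of an extra coordinate whose slope never vanishes. ∎

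The constant $B$ does not depend on $T$, and $\Delta$ is arbitrary. So beyond the limit, no bound consisting of a vanishing term and a floor independent of $\Delta$ can hold. This is true for all values of $\epsilon$ and $\nu$, because the instance satisfies Assumptions 3 and 4 for all of them. Returning the best iterate does not help either. The dimension of the instance grows linearly with $T$.

The two theorems determine the round complexity when $\epsilon=\nu=0$. Fix $K$ and a scheduler. Let $T^*(\delta)$ be the least $T$ for which some $\gamma\le2/L$ guarantees the following on every such instance: with probability at least $1/2$, some $y^n_{t,i}$ with $t<T$ has gradient norm at most $\delta$. We exclude $\gamma>2/L$, for which the local iteration itself diverges on a quadratic.

**Corollary 1.** *Suppose that $\kappa_t=\kappa$ and $W_t\le\bar W$ in all rounds. If $\delta^2\le L\Delta/(4BK)$, with $B=1$ when $\kappa=0$, then*
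$$T^*(\delta)=\Theta\Big(\frac{L\Delta}{\delta^2}\Big(\frac1K+\kappa\Big)\Big)$$
*with absolute constants.*

*Proof.* For the upper bound, take $\gamma=\min\{1/(2L),\,10^{-3}/(LK\kappa)\}$ in Theorem 1 and apply Markov's inequality.

For the lower bound, a step size with $\tau\kappa\ge C_0$ fails for every $T$, since the floor in (3) is at least $L\Delta/(2BK)>\delta^2$. Every other step size satisfies
$$\frac1{\gamma K}\ge L\max\Big\{\frac1{2K},\frac\kappa{C_0}\Big\}.$$
Apply Lemma 2 of the Appendix to $F(a)=-2\delta a$ with $b=-\Delta$, and start at $a=0$. At the local iterates of round $t$ on $F$,
$$F-\frac{|F'|^2}{2L}\ge-4\delta^2\gamma K\Big(1+\sum_{s<t}W_s\Big)-\frac\Delta2 .$$
By Markov's inequality, with probability at least $3/4$ the parenthesis is at most $4T$ for all $t<T$. If $T\le\Delta/(32\gamma K\delta^2)$, the right side is then at least $-\Delta$. On this event, every iterate on the truncated loss has gradient norm $2\delta$. ∎

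The same mechanism applies to a fixed server learning rate. It gives a reason to prefer the single-sided learning rate advocated in [1].

**Corollary 2.** *Let $\epsilon=\nu=0$, and let the weights instead sum to a constant $\eta\in[1/2,2]$.*

1. *If $\gamma\le1/(2L)$ and $(1+\tau)(\eta-1)^2\le10^{-3}$, then the left side of (2) is at most $2\Delta/(\gamma KT)$.*
2. *If $\gamma\le2/L$ and $\tau(\eta-1)^2\ge C_0$, then for every $T$ there is an instance on which (3) holds surely, with an absolute constant $B$.*

*Proof.* For the first claim, inequality (7) in Appendix A shows that each round lowers $f$ by at least $S/2$. Sum over the rounds.

For the second, use Case 2 of Appendix B with $\kappa=(\eta-1)^2$. Every increment there satisfies $X_s\ge64A-10>0$, so the argument applies with $B=B_0$ and no exceptional event. ∎

## V. Consequences for Scheduling Policies

### A. Sampling With Replacement

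The scheduler of [1] makes $m$ independent draws from a distribution $(\omega_n)$, and each device that is drawn uploads once. Thus $q_n=1-(1-\omega_n)^m$. We drop the round index and put
$$\chi^2=\frac1{N^2}\sum_n\frac1{\omega_n}-1,$$
which is zero for uniform draws.

**Corollary 3.** *For uniform draws with $2\le m\le N$, we have $\kappa\le3/N$. For fixed $m$ and $N\to\infty$,*
$$\kappa=\frac{m-1}{2mN}+O(N^{-2})\quad\text{for uniform draws},$$
$$\kappa=\frac{\chi^2}m+O(N^{-1})\quad\text{if all }\omega_n\in\Big[\frac1{2N},\frac2N\Big].$$

*Proof.* For uniform draws, $W=D/\mathbb ED$, where $D$ counts the distinct devices and $\mathbb ED\ge(1-1/e)m$. Resampling one draw changes $D$ by at most one, and changes it with probability at most $2(m-1)/N$. The Efron–Stein inequality gives $\operatorname{Var}D\le m^2/N$, so $\kappa\le v\le3/N$.

Now fix $m$. If $D=m$, then $\rho(W)=O(1/N)$. The event $D=m-1$ has probability $\binom m2/N+O(N^{-2})$ and gives $\rho(W)=1/m+O(1/N)$. The remaining outcomes have probability $O(N^{-2})$. This proves the uniform formula.

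For the last formula, let $W'$ be the average of $1/(N\omega_n)$ over the $m$ draws. It lies in $[1/2,2]$, so $\mathbb E\rho(W')^2=\operatorname{Var}W'=\chi^2/m$. The weight $W$ is bounded, and $W=W'+O(1/N)$ unless a draw repeats, which has probability $O(1/N)$. ∎

For uniform draws and fixed $m\ge2$, the factor $1/q_{\min}\approx N/m$ in [1] can therefore be replaced by $1/K+1/N$ in the setting of Corollary 1, and by nothing of smaller order. The occasional repeated draw is enough to cap the number of useful local steps at $\Theta(N)$. A moderate preference for good channels lowers the cap to $\Theta(m/\chi^2)$ once $\chi^2/m$ dominates $1/N$.

### B. One Device per Round

The experiments of [1] favor $m=1$ when computation is fast. In this case $v=\chi^2=Q/N-1$, and $\kappa=v$ if all $q_n\le2/N$. The objective in [1] charges a factor $1+\chi^2$ for departing from uniform selection. In the setting of Corollary 1, the true factor is $\Theta(1+K\chi^2)$.

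Long local runs also tolerate gradient noise here, without the exponential factor in (2). Suppose the devices have the same loss and the same noise law. The uploaded model $y$ is then independent of $W_t$, so
$$\mathbb E_tf(x_{t+1})\le\mathbb E_tf(y)+\frac{Lv}2\,\mathbb E_t\|y-x_t\|^2 .$$
Put $S=\gamma\sum_{i<K}\mathbb E_t\|\nabla f(y_{t,i})\|^2$. For $\gamma\le1/(2L)$,
$$\mathbb E_tf(y)\le f(x_t)-\tfrac34S+\tfrac12L\gamma^2K\nu^2,\qquad \mathbb E_t\|y-x_t\|^2\le2\gamma KS+2\gamma^2K\nu^2 .$$
If $\tau v\le1/4$, summing over rounds bounds the left side of (2) by
$$\frac{2\Delta}{\gamma KT}+(1+2v)\gamma L\nu^2 .$$

### C. The Smallest Possible Imbalance

Suppose that power or channel constraints allow device $n$ to participate with probability at most $q_n$. The following result optimizes over both the sampling law and the aggregation weights.

**Theorem 3.** *Among all nonnegative weights with $\mathbb Ew_n=1/N$ and $\Pr(w_n>0)\le q_n$, the minimum imbalance is*
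$$\kappa^*=\sum_{n=1}^N\frac{(1/N-q_n)_+^2}{q_n}.$$

*Proof.* The function $(w-1)_+^2$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Hence
$$\rho(W)^2\ge(W-1)_+^2\ge\sum_n(w_n-1)_+^2 .$$
Since $(w_n-1)_+\ge w_n-\mathbf 1\{w_n>0\}$, we have $\mathbb E(w_n-1)_+\ge(1/N-q_n)_+$. Cauchy–Schwarz gives $\mathbb E(w_n-1)_+^2\ge(1/N-q_n)_+^2/q_n$.

For equality, select at most one device per round, choosing $n$ with probability $p_n=\min\{q_n,1/N\}$, and give it weight $1/(Np_n)$. Then $W\in\{0,1\}$ unless the selected device has $q_n<1/N$, in which case $\rho(W)=1/(Nq_n)-1$. ∎

It is observed in [1] that the speedup in their bound is lost at $q_{\min}=1/N$. Theorem 3 shows that the same value is a true threshold for the benefit of local steps. At or above it, some unbiased rule has round complexity proportional to $1/K$ for every $K$. Below it, every unbiased rule with bounded weights needs $\Omega(\kappa^*L\Delta/\delta^2)$ rounds for sufficiently small $\delta$, whatever $K$ is.

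## VI. Conclusion

Unbiased aggregation does not by itself make local training safe on non-convex losses. The admissible step size is $\Theta(\min\{1/L,1/(LK\kappa)\})$, and beyond it the loss can grow steadily even when all devices agree. A scheduler intended for long local runs should therefore control the total weight of each round as well as the individual participation probabilities.

The step-size limit holds at all noise and heterogeneity levels, while the matching round complexity is for identical data and exact gradients. We have not optimized the constants, and we do not claim that the non-vanishing terms in (2) are tight.

## Appendix

**Preliminary facts.** An $L$-smooth function satisfies
$$F(x+u)\le F(x)+\langle\nabla F(x),u\rangle+\tfrac L2\|u\|^2,\qquad F(x)-\tfrac1{2L}\|\nabla F(x)\|^2\ge\inf F.\tag{4}$$
We write $h=\gamma K$ and
$$\underline F=F-\tfrac1{2L}\|\nabla F\|^2 .$$
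This quantity is additive over functions of disjoint sets of coordinates.

*Rescaling* means replacing $F$ by $s^2F(\cdot/s)$ and $x_0$ by $sx_0$. It preserves the smoothness constant and multiplies every iterate by $s$. It multiplies the values of $F$, $\underline F$, and $\|\nabla F\|^2$ at the iterates by $s^2$.

### A. Proof of Theorem 1

Fix a round, condition on its history, and drop the index $t$. Let $z_0=x$ and $z_{i+1}=z_i-\gamma\nabla f(z_i)$. Put
$$z=z_K,\qquad D=z-x,\qquad S=\gamma\sum_{i<K}\|\nabla f(z_i)\|^2 .$$
By (4) and Cauchy–Schwarz,
$$f(z)\le f(x)-\tfrac34S,\qquad\|D\|^2\le hS.\tag{5}$$

Each step multiplies the gradient norm by a factor in $[1-\gamma L,1+\gamma L]$. Let $k=\min\{K,\lfloor1/(2\gamma L)\rfloor\}$. The first $k$ gradients in $S$ have norm at least $\|\nabla f(x)\|/2$, and the last $k$ have norm at least $\|\nabla f(z)\|/2$. Since $\gamma k\ge\min\{h,1/(4L)\}$,
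$$\max\{\|\nabla f(x)\|^2,\|\nabla f(z)\|^2\}\le16(1+\tau)S/h.\tag{6}$$

**The exact round.** Let $p=x+WD$. We claim that $\mathbb Ef(p)\le f(x)-S/2$.

If $\tau v\le1/2$, expand around $z$. The linear term has mean zero, so $\mathbb Ef(p)\le f(z)+\tau vS/2$, and the claim follows from (5). By (1), this case includes the case $\tau\le1$, $\tau\kappa\le10^{-3}$.

It remains to treat $\tau>1$ and $\tau\kappa\le10^{-3}$. Expand around $x+JD$, which equals $x$ or $z$. By (5) and (6),
$$f(p)\le f(x)-\tfrac34JS+4\sqrt{1+\tau}\,\rho(W)S+\tfrac\tau2\rho(W)^2S.\tag{7}$$
By (1), the expected decrease is at least
$$\Big[\tfrac34(1-\sqrt\kappa)-6\sqrt{\tau\kappa}-\tfrac12\tau\kappa\Big]S\ge S/2 .$$
This proves the claim. In both cases we also have $\tau v\le1+\tau$.

**Noise and heterogeneity.** Let $\xi_{n,j}=g_n(y_j^n)-\nabla f_n(y_j^n)$. Then
$$y_i^n-z_i=-\gamma\sum_{j<i}\big(\nabla f_n(z_j)-\nabla f(z_j)\big)-\gamma\sum_{j<i}\xi_{n,j}-\gamma\sum_{j<i}\big(\nabla f_n(y_j^n)-\nabla f_n(z_j)\big).$$
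Put $\zeta=\epsilon+\nu/\sqrt K$. The first two terms together have root mean square at most $h\zeta$. Induction on $i$ gives
$$\big(\mathbb E\|y_i^n-z_i\|^2\big)^{1/2}\le h\zeta(1+\gamma L)^i\le h\zeta e^\tau.\tag{8}$$
Hence the third term has root mean square at most $R=\tau e^\tau h\zeta$.

The new global model is $x^+=p+E$, where $E=\sum_nw_n(y_K^n-z)$. The weighted sums of the first two terms have mean zero. The independence assumptions give
$$\|\mathbb EE\|\le R,\qquad\mathbb E\|E\|^2\le3\big[h^2\epsilon^2V_t+\gamma h\nu^2U_t+(1+v)R^2\big].$$
By smoothness,
$$f(x^+)\le f(p)+\langle\nabla f(z),E\rangle+L|W-1|\,\|D\|\,\|E\|+\tfrac L2\|E\|^2 .$$
Use (5), (6), Cauchy–Schwarz, and $ab\le a^2/8+2b^2$. The two middle terms have expectations at most
$$\frac S8+\frac{32(1+\tau)R^2}h\qquad\text{and}\qquad\frac S8+2L\tau v\,\mathbb E\|E\|^2 .$$
Since $\tau v\le1+\tau$ and $L(1+v)\le(1+2\tau)/h$, there is an absolute constant $C'$ such that
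$$\mathbb Ef(x^+)\le f(x)-\frac S4+C'he^{4\tau}\big[\tau^2\zeta^2+\gamma L\nu^2U_t+\tau\epsilon^2V_t\big].$$

Summing over rounds bounds the average of $\mathbb ES/h$ by an expression of the form (2). By (8),
$$\mathbb E\|\nabla f(y_i^n)\|^2\le2\|\nabla f(z_i)\|^2+2\tau^2e^{2\tau}\zeta^2,$$
which gives (2). The statement about $x_t$ follows from (6). ∎

### B. Proof of Theorem 2

With identical losses and exact gradients, all devices have the same local iterates $y_{t,i}$, and
$$x_{t+1}=x_t+W_t(y_{t,K}-x_t).$$
Set $J_{-1}=0$. We use two deterministic lemmas, proved in Appendices C and D.

**Lemma 1.** *There is an absolute constant $A\ge2^{13}$ with the following property. Fix $\gamma\le2/L$, $K$, $T$, $\bar W$, and $0<H\le\tau/(2A)$. Consider either of two cases:*

- *(a) $H\le1$ and $G_s=W_s^2$;*
- *(b) $H\ge A$ and $G_s=\rho(W_s)^2J_{s-1}$.*

*There are an $(L/2)$-smooth function $P$ on a finite-dimensional space and a point $x_0$ with $P(x_0)\le0$ such that, for every sequence of total weights in $[0,\bar W]$, all $t\le T$, and all $0\le i\le K$,*
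$$\underline P(y_{t,i})\ge\sum_{s<t}\Big(\frac HAG_s-1-W_s\Big)-1-\frac1H.\tag{9}$$

**Lemma 2.** *Let $F$ be $(L/2)$-smooth and $b\in\mathbb R$. There is an $L$-smooth $f\ge b$ that has the same value and gradient as $F$ wherever $\underline F\ge b$.*

Take $C_0=128A^3$. We let $F$ be a sum of functions of disjoint sets of coordinates. One summand is $-a/\sqrt h$, in a scalar coordinate $a$ started at zero. It ensures that $\|\nabla F\|^2\ge1/h$ everywhere. Its contribution to $\underline F(y_{t,i})$ is at least $-\sum_{s<t}W_s-1-1/(2\tau)$. The other summands depend on $\kappa$.

**Case 1: $\kappa\ge8A$.** Add the function of Lemma 1(a) with $H=8A/\kappa$, and define
$$X_s=\frac8\kappa W_s^2-4-3W_s .$$
Since $\mathbb E_sW_s^2\ge\kappa$, we have $\mathbb E_sX_s\ge1$.

**Case 2: $\kappa<8A$.** Add the function of Lemma 1(a) with $H=1$ and that of Lemma 1(b) with $H=64A^2/\kappa$. Define
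$$X_s=\frac{W_s^2}A+64A\Big(\frac{\rho(W_s)^2}\kappa-1\Big)J_{s-1}+64AJ_s-4-3W_s .$$
The second term has nonnegative conditional mean. With $m_2=\mathbb E_sW_s^2$, the Paley–Zygmund inequality gives $\mathbb E_sJ_s\ge1/(4m_2)$. Therefore
$$\mathbb E_sX_s\ge\frac{m_2}A+\frac{16A}{m_2}-7\ge1 .$$

In both cases, $\tau\kappa\ge C_0$ ensures that the chosen values of $H$ are admissible. Add up the contributions, noting in Case 2 that the terms $64A(J_s-J_{s-1})$ telescope. This gives
$$\underline F(y_{t,i})\ge t+\sum_{s<t}X_s-B_0,\qquad B_0=64A+6+\kappa.\tag{10}$$

We have $|X_s|\le\bar X$ for some $\bar X$ depending only on $\kappa$ and $\bar W$. Put $B=B_0+3\bar X^2$, and let $f$ be given by Lemma 2 with $b=-B$. By (10) at $t=0$, $f(x_0)=F(x_0)\le0$. So the initial gap of $f$ is at most $B$.

Now run the scheduler on $f$. By Hoeffding's lemma, $\exp\big(-2\bar X^{-2}\sum_{s<t}X_s\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-6}>0.99$,
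$$\sum_{s<t}X_s\ge-3\bar X^2\quad\text{for all }t .$$
On this event, the run on $F$ with the same realized weights satisfies $\underline F(y_{t,i})\ge t-B\ge b$. By Lemma 2 and induction on the steps, the runs on $F$ and $f$ coincide. Hence
$$\|\nabla f(y_{t,i})\|^2\ge1/h,\qquad f(x_t)-f(x_0)\ge t-B .$$
Rescaling with $s^2=\Delta/B$ proves (3). ∎

### C. Proof of Lemma 1

Put $\beta=H/K\le1$. We construct a function $P_0$ that is a sum of *blocks* $\phi$, each in its own coordinates. The blocks have smoothness bounded by an absolute constant, and we take $A$ at least that large.

The function $(H/h)P_0$ is $(L/2)$-smooth, and a step of size $\gamma$ on it is a step of size $\beta$ on $P_0$. Call $\phi-\|\nabla\phi\|^2/(2A)$ the *score* of a block. By (4), the score is at least $\inf\phi$. For $P=(H/h)P_0$, the quantity $\underline P$ is at least $H/h$ times the total score. By rescaling, it suffices to bound the total score below by a fixed positive multiple of the right side of (9).

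Define
$$\lambda=(1+\beta)^K,\qquad M_t=\prod_{s<t}\big(1+(\lambda-1)W_s\big).$$
The sequence $M_t$ is nondecreasing. If a block's local run stays in a region where $\nabla\phi(z)=-z$, then round $t$ multiplies its position by $M_{t+1}/M_t$. A block that starts a round with zero gradient never moves again. We call it *parked*, and its score is its height.

**Part (a).** Let $\phi:\mathbb R\to[-1,\infty)$ have Lipschitz derivative and satisfy
$$\phi(u)=-u^2/2\ \text{ on }[0,1],\qquad\phi(u)=16^l\ \text{ on }[4^l,2\cdot4^l],\quad l\ge1 .$$
Such a function exists: join consecutive terraces by rescaled copies of one smooth step.

Since $H\le1$, we have $\lambda\le e$ and $H\le\lambda-1\le2H$. Start block $j\ge0$ at $2^{-j}/\lambda$, and call it *dormant in round $t$* if $2^{-j}M_t\le1$. Use enough blocks that the last two are dormant through round $T$ for all admissible weights. By induction, a dormant block stays in $[0,1]$ during its local run and starts the next round at $2^{-j}M_{t+1}/\lambda$.

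*Gains.* The first dormant block of round $t$ has $2^{-j}M_t>1/2$. It therefore lands at some $u>HW_t/6$, and the next block lands at $u/2$. If $HW_t\ge24$, choose $l\ge1$ with $4^l\le u<4^{l+1}$. One of these two blocks parks on $[4^l,2\cdot4^l]$, at height
$$16^l>u^2/16>(HW_t)^2/576 .$$
So in every round, the newly parked height is at least $(HW_t)^2/576-HW_t$.

*Losses.* In round $t$, at most $1+\log_2M_t\le1+3H\sum_{s<t}W_s$ blocks are not dormant. Each has score at least $-1$. A dormant block at $u$ has score at least $-u^2$, so the dormant blocks together contribute at least $-4/3$.

The total score during round $t$ is thus at least
$$\sum_{s<t}\Big(\frac{H^2W_s^2}{576}-4HW_s\Big)-3 .$$
Dividing by $4H$ gives (9).

**Part (b).** Here $K\ge H\ge2^{13}$. Put
$$k=\lfloor K/4\rfloor,\qquad\theta=\frac1{\beta k},\qquad r=(1+\beta)^k .$$
Then $\theta\le5/H\le2^{-10}$, $r\ge2$, and $r^4\le\lambda\le r^5$.

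*Step 1: a bent path.* Define
$$\psi(u)=-\int_0^u\big(\min\{s,\theta,1-s\}\big)_+\,ds,\qquad\phi_0(u,u')=\psi(u)+\psi(u').$$
The function $\phi_0$ is $1$-smooth, with $-2\theta\le\phi_0\le0$ and $\|\nabla\phi_0\|\le2\theta$. On $[0,\theta]^2$ it equals $-\|z\|^2/2$. Under gradient descent, a coordinate in $[0,1]$ follows
$$u\mapsto u+\beta\min\{u,\theta,1-u\},$$
so it never decreases and stays in $[0,1]$.

Start from $(u_0,u_0')=(u_0,u_0/r)$ with $\theta/(2r)<u_0\le\theta/2$. The iterates have three properties.

- We have $u_i'\le\theta$ for $i\le k$, and $u'_{i+k}=u_i$ for all $i$. This holds because the first $k$ steps multiply $u_0'$ by $r$.
- If $u_i\ge\theta$, then $u_{i+k}\ge1-\theta$. Otherwise the coordinate would advance by $k\beta\theta=1$.
- We have $u_{2k}\ge\theta$, because $r^2u_0>\theta$.

The first two properties show that $u_i'>\theta$ implies $u_i\ge1-\theta$. So the path stays in the L-shaped set
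$$\Gamma=\big([0,1]\times[0,\theta]\big)\cup\big([1-\theta,1]\times[0,1]\big).$$
The third then gives $u'_{4k}=u_{3k}\ge1-\theta$. After $K$ steps, the path is in $[1-\theta,1]^2$.

*Step 2: terraces along the chord.* For each level $\sigma=2^l\sqrt\theta$ with $l\ge0$, let
$$D_\sigma=\{(W,W):\ W\ge0,\ \sigma\le\rho(W)\le2\sigma\}.$$
Choose a smooth cutoff $c_\sigma:\mathbb R^2\to[0,1]$ that equals one within distance $\sigma/8$ of $D_\sigma$ and zero beyond distance $\sigma/4$. Mollifying the indicator of the $3\sigma/16$-neighborhood at radius $\sigma/16$ gives such a cutoff, with $\|\nabla c_\sigma\|=O(1/\sigma)$ and $\|\nabla^2c_\sigma\|=O(1/\sigma^2)$.

If $\sigma'\ge4\sigma$, then $D_\sigma$ and $D_{\sigma'}$ are at distance at least $\sigma'/2$, because $\rho$ is $1$-Lipschitz. So cutoffs whose indices $l$ have the same parity have disjoint supports. Define two block types,
$$\phi^{\rm even}=\phi_0+\sum_{l\text{ even}}c_\sigma\,(\sigma^2-\phi_0),\qquad\phi^{\rm odd}=\phi_0+\sum_{l\text{ odd}}c_\sigma\,(\sigma^2-\phi_0).$$
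The sums are locally finite, and both functions are at least $-2\theta$. Since $\theta\le\sigma^2$ and $\theta\le\sigma/32$, the product rule bounds their smoothness constants by an absolute constant.

The distance from $(W,W)$ to $\Gamma$ is at least $\rho(W)-\theta$. Hence all cutoffs vanish near $\Gamma$, and Step 1 applies to both types.

Consider a block that follows the path of Step 1 and is then aggregated with total weight $W$. Each coordinate of its new position differs from $W$ by at most
$$(|1-W|+W)\theta\le(1+2\rho(W))\theta .$$
If $\rho(W)\ge\sqrt\theta$, choose a level with $\sigma\le\rho(W)\le2\sigma$. The new position is within distance $\sqrt2(1+4\sigma)\theta<\sigma/8$ of $D_\sigma$. A block of the matching type therefore parks at height $\sigma^2\ge\rho(W)^2/4$.

*Step 3: waking the blocks in turn.* For each $j\ge1$, take a pair of blocks, one of each type, both started at $\theta r^{-j}(1,1/r)$. Call the pair *dormant in round $t$* if $r^{-j}M_t\lambda\le1$. Use enough pairs that the last is dormant through round $T$ for all admissible weights. By induction, a dormant pair stays in $[0,\theta]^2$ during its local run and starts the next round at $\theta r^{-j}M_{t+1}(1,1/r)$.

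Suppose that $J_{t-1}=1$. Then $M_t\ge M_{t-1}\lambda/2$. Choose $j\ge1$ with
$$\frac1{2r}<r^{-j}M_t\le\frac12 .$$
Pair $j$ was dormant in round $t-1$. It is not dormant in round $t$, since $\lambda\ge r^4$. In particular, different rounds select different pairs.

This pair starts round $t$ in the position required by Step 1. By Step 2, one of its blocks parks at height at least $\rho(W_t)^2/4$ whenever $\rho(W_t)\ge\sqrt\theta$. So in every round, the newly parked height is at least $G_t/4-\theta$.

*Step 4: losses.* We have $1+(\lambda-1)W\le\lambda\max\{1,W\}\le r^{5+W}$. The number of pairs that are not dormant in round $t$ is therefore at most
$$\log_r(M_t\lambda)\le5+\sum_{s<t}(5+W_s).$$
Each such pair has score at least $-4\theta$, wherever it is. A dormant block at $z$ has score at least $-\|z\|^2$, so the dormant pairs together contribute at least $-16\theta^2/3\ge-\theta$.

The total score during round $t$ is thus at least
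$$\sum_{s<t}\Big(\frac{G_s}4-21\theta(1+W_s)\Big)-21\theta .$$
Dividing by $21\theta$ and using $\theta\le5/H$ gives (9). ∎

### D. Proof of Lemma 2

Following [19], define
$$\hat F(z)=\sup_u\Big[F(z+u)-\tfrac L2\|u\|^2\Big],\qquad\Psi=\max\{\hat F,b\},\qquad f(x)=\inf_z\Big[\Psi(z)+\tfrac L2\|x-z\|^2\Big].$$
Since $F$ is $(L/2)$-smooth, $\hat F$ is finite and $\Psi+\frac L4\|\cdot\|^2$ is convex. The definitions give $f\ge b$ and $f\ge F$.

The function $f-\frac L2\|\cdot\|^2$ is an infimum of affine functions, so it is concave. Also,
$$f(x)+\tfrac L2\|x\|^2=\inf_z\Big[\Psi(z)+\tfrac L4\|z\|^2+\tfrac L4\|2x-z\|^2\Big]$$
is convex, because the bracket is jointly convex. These two properties together imply that $f$ is $L$-smooth.

Finally, suppose $\underline F(x)\ge b$, and put $z=x-\nabla F(x)/L$. The concave function $x'\mapsto F(x')-\frac L2\|x'-z\|^2$ is stationary at $x$. Hence $\Psi(z)=\hat F(z)=\underline F(x)$, and
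$$f(x)\le\underline F(x)+\tfrac L2\|x-z\|^2=F(x).$$
So the nonnegative function $f-F$ vanishes at $x$, and its gradient vanishes there too. ∎
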